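# Which uncertainty sets make the Anchor-Robust Project Scheduling Problem tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anchor-Robust Project Scheduling Problem asks for a heaviest set of jobs whose starting times can be guaranteed within a deadline. Its polytope has a known compact description for box uncertainty, and for one disruption on a critical precedence graph. We determine all uncertainty models with such a description, among those that treat jobs of the same type alike. The criterion is a divisibility condition on worst-case durations. When it holds, $O(n^3)$ inequalities describe the polytope. When it fails, the problem is APX-hard and $2^{\Omega(n/\log n)}$ inequalities are needed. The tractable models are listed explicitly, and include new ones. For budgeted uncertainty and its variants we obtain a trichotomy: the dominance-based formulation is exact, or it has bounded integrality gap, or the problem is NP-hard to approximate within $n^{1/2-\varepsilon}$.

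*Keywords:* project scheduling; robust 2-stage optimization; polyhedral characterization; complexity dichotomy; extended formulations.

## 1 Introduction

A project consists of a set $J$ of $n$ jobs and an acyclic precedence graph $G$ on $J\cup\{s,t\}$, with unique source $s$ and unique sink $t$. Job $i$ has nominal processing time $p_i\ge0$, and $p_s=0$. A schedule of $G(p)$ is a vector $x$ with $x_s=0$ and $x_j-x_i\ge p_i$ on every arc $(i,j)$.

The actual processing times are $p+\delta$, for an unknown $\delta$ in a set $\Delta\subset\mathbb R_+^J$. A set $H\subseteq J$ is *$x$-anchored* if, for each $\delta\in\Delta$, some schedule of $G(p+\delta)$ agrees with $x$ on $H$. Given a deadline $M$, the set is *anchored* if it is $x$-anchored for some schedule $x$ of $G(p)$ with $x_t\le M$. The Anchor-Robust Project Scheduling Problem (AnchRob) asks for an anchored set of maximum weight, for given weights $w\ge0$.

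*Known results.* Bendotti, Chrétienne, Fouilhoux and Pass-Lanneau introduced the problem in [3] and proved it NP-hard under budgeted uncertainty [7]. In [4] they designed the dominance-based formulation (Dom) and described the polytope of anchored sets in two cases. One is box uncertainty. The other is 1-disruption uncertainty, where any single job may be delayed by a fixed amount, on a *critical* graph, where all $s$–$t$ paths have equal nominal length. Inapproximability results are known for a variant with a prescribed schedule and time-dependent durations [2].

The two cases of [4] look unrelated: in the first every job may be late, and in the second only one. We ask whether they have a common explanation, and what the other tractable cases are.

*Contributions.* We fix finitely many job types and an uncertainty model that treats jobs of one type alike, and let the precedence graph be arbitrary. Let $F(S)$ be the worst-case total duration of a set $S$ of jobs. For disjoint sets, call $F(S)+F(S')-F(S\cup S')$ a *defect*. We prove that the polytope has a compact description if and only if **every value of $F$ is an integer multiple of every nonzero defect**. Unless P = NP, this is also the condition for polynomial solvability.

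We then list the models that satisfy the condition. For example, let $p=0$, let every job deviate by up to $b$, and allow one further disruption of length 1. This model is tractable exactly when $b$ is an integer. The two cases of [4] are its ends, $b=0$ and, after rescaling, $b\to\infty$.

Finally we treat models with bounded total deviation, such as budgeted, partition-budgeted and mixed-budgeted uncertainty. For these, (Dom) is exact whenever any compact formulation is. Unless P = NP, it also has bounded gap whenever any constant-factor algorithm exists.

*Related techniques.* Antichains were used for anchored rescheduling with known new durations in [5, 6], and a poset argument was used for 1-disruption in [3]. Our poset is on pairs of a job and a date, in the spirit of time-indexed formulations [11]. The reduction of Section 4 follows the pattern of reductions for the discrete time–cost tradeoff problem [8, 9]. Section 5 uses the standard idea of rounding with a randomly shifted grid.

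Section 2 gives definitions and states the dichotomy. Section 3 treats the tractable models and Section 4 the others. Section 5 analyses (Dom).

## 2 Preliminaries

### 2.1 General notation

Write $i\prec j$ if $i\ne j$ and $G$ has an $i$–$j$ path. Let $L^0_{ij}$ be the length of a longest such path in $G(p)$, with $L^0_{jj}=0$. Let $L^\Delta_{ij}$ be the maximum over $\delta\in\Delta$ of the same quantity in $G(p+\delta)$. As in [4], these values are regarded as given. They are easy to compute in all our reductions.

We assume $M\ge L^0_{st}$ and put
$$r_j=L^\Delta_{sj},\qquad d_j=M-L^0_{jt}.$$

Let $\mathcal Q$ be the convex hull of the incidence vectors $h$ of anchored sets. A *polyhedral characterization* is a linear system, possibly with additional variables, whose projection on $h$ is $\mathcal Q$.

### 2.2 Anchored sets

**Proposition 1** ([3]; see [4, Proposition 1]). *For a schedule $x$ of $G(p)$, a set $H$ is $x$-anchored if and only if $x_j-x_i\ge L^\Delta_{ij}$ for all $i\in H\cup\{s\}$ and $j\in H$ with $i\prec j$.*

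In particular, subsets of anchored sets are anchored. Define the *length* of a chain of jobs $i_1\prec\dots\prec i_l$ as $L^\Delta_{si_1}+L^\Delta_{i_1i_2}+\dots+L^\Delta_{i_{l-1}i_l}$. The *earliest date* of $j\in H$ is the largest length of a chain in $H$ ending at $j$.

**Lemma 1.** *The following are equivalent.*

- *(a) $H$ is anchored.*
- *(b) There are dates $x_j\in[r_j,d_j]$, $j\in H$, with $x_j-x_i\ge L^\Delta_{ij}$ for all $i\prec j$ in $H$.*
- *(c) The earliest date of each $j\in H$ is at most $d_j$.*

*In that case the earliest dates satisfy (b).*

*Proof.* Proposition 1 shows that (a) implies (b). Summing along chains shows that (b) implies (c). Under (c), the earliest dates satisfy (b) by their definition.

Given (b), put $x_s=0$ and, for every other vertex $j$,
$$x_j=\max\{x_i+L^0_{ij}: i\in H\cup\{s\},\ i\preceq j\}.$$
This leaves the dates of $H$ unchanged, because $L^0\le L^\Delta$. It defines a schedule with $x_t\le M$, and Proposition 1 gives (a). □

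### 2.3 Uncertainty models

Let $T$ be a finite set of *types*, with rational nominal times $p_\tau\ge0$. The *vector* $\nu(S)\in\mathbb N^T$ of a set $S$ of jobs counts its jobs of each type. An *uncertainty model* assigns a nonempty compact set $\Delta\subset\mathbb R^J_+$ to each finite set $J$ of typed jobs, in such a way that
$$\max_{\delta\in\Delta}\sum_{i\in S}\delta_i=g(\nu(S))\qquad\text{for all }S\subseteq J,$$
for a single function $g$ independent of $J$. An instance of the model consists of typed jobs, a precedence graph, a deadline and weights.

The box and budgeted families of [4] are models once the budgets and the list of types are fixed:

- For a box, $g$ is linear.
- For budget $\Gamma$, $g$ sums the $\Gamma$ largest deviations.
- For partition-budgeted sets, the type records the group, and the contributions of the groups are added.
- For mixed-budgeted sets, $g$ is a maximum of budgeted functions.

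Euclidean balls restricted to $\mathbb R_+^J$ give further models, as do unions and Minkowski sums of models.

Put $F(\nu)=p\cdot\nu+g(\nu)$. Both $g$ and $F$ vanish at $0$ and are nondecreasing and subadditive. Exchanging two maxima gives
$$L^\Delta_{ij}=\max\{F(\nu(P\setminus\{s,j\})) : P\text{ is an }i\text{–}j\text{ path}\}.\tag{1}$$

Given an $s$–$t$ path $P$ and a set $H$, cut $P$ just before each of its jobs in $H$. Let $\ell(P,H)$ be the nominal length of the last piece plus the sum of the values of $F$ on the other pieces.

**Lemma 2.** *$H$ is anchored if and only if $\ell(P,H)\le M$ for every $s$–$t$ path $P$.*

*Proof.* Let $C$ be a chain ending at $j$. By (1), its length plus $L^0_{jt}$ is the maximum of $\ell(P,C)$ over paths $P$ through $C$. An extra cut never decreases $\ell$, since $F$ is subadditive and $F(\nu)\ge p\cdot\nu$. So for each path it suffices to consider $C=H\cap P$, and Lemma 1(c) applies. Paths that avoid $H$ have $\ell(P,H)\le L^0_{st}\le M$. □

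### 2.4 The dichotomy

The *defects* of a model are the numbers
$$D(\mu,\nu)=F(\mu)+F(\nu)-F(\mu+\nu)\ge0 .$$
A defect is the time saved on a path by removing the anchor between two consecutive pieces. Call a model *aligned* if every value of $F$ is an integer multiple of every nonzero defect. The nonzero defects of an aligned model divide each other, so they are all equal.

**Theorem 1.** *Fix an uncertainty model.*

1. *If it is aligned, every instance has a polyhedral characterization with $O(n^3)$ inequalities, and (AnchRob) is solvable in polynomial time.*
2. *Otherwise (AnchRob) is APX-hard, even with 0/1 weights and a fixed deadline. Moreover, there are arbitrarily large instances for which every polyhedral characterization has $2^{\Omega(n/\log n)}$ inequalities.*

The theorem also classifies the problem on critical graphs with arbitrary nominal times. There, all $i$–$j$ paths have nominal length $L^0_{sj}-L^0_{si}$. The anchored sets are therefore those obtained for $p=0$ and deadline $M-L^0_{st}$.

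## 3 Polyhedral characterization for aligned models

The positive result holds for individual instances, with no reference to types. For $i\prec j\prec k$ in $J\cup\{s\}$, put
$$D_{ijk}=L^\Delta_{ij}+L^\Delta_{jk}-L^\Delta_{ik}.$$
Call an instance *aligned* if no $D_{ijk}$ is positive, or if all are integer multiples of the largest one.

Every instance of an aligned model is aligned. Indeed, concatenating paths that attain $L^\Delta_{ij}$ and $L^\Delta_{jk}$ in (1) shows that $D_{ijk}$ is at most a defect of the model. If the model has a nonzero defect $\gamma$, then (1) also gives $D_{ijk}\in\gamma\mathbb Z$.

### 3.1 A poset of dated jobs

Consider an aligned instance with $\gamma=\max D_{ijk}>0$. For jobs $i\prec j$ put $c_{ij}=(r_i+L^\Delta_{ij}-r_j)/\gamma=D_{sij}/\gamma$, and put $c_{jj}=0$. These numbers are integers at most 1, and
$$c_{ij}+c_{jk}-c_{ik}\le1\qquad\text{for }i\preceq j\preceq k.\tag{2}$$
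Indeed, the left side equals $D_{ijk}/\gamma$ when the jobs are distinct, and $0$ otherwise.

Let $\Omega$ be the set of pairs $(j,a)$ with $j\in J$, $a\in\{0,\dots,n-1\}$ and $r_j+\gamma a\le d_j$. Such a pair stands for anchoring $j$ at date $r_j+\gamma a$. Define
$$(i,a)\lhd(j,b)\iff i\preceq j\ \text{ and }\ b-a<c_{ij}.$$

**Proposition 2.** *The relation $\lhd$ is a strict partial order. The anchored sets are exactly the sets of jobs occurring in its antichains.*

*Proof.* The relation is irreflexive. If $(i,a)\lhd(j,b)\lhd(k,b')$, then integrality and (2) give
$$b'-a\le(c_{ij}-1)+(c_{jk}-1)<c_{ik}.$$
So the relation is transitive.

Two pairs with the same job are comparable. For $i\prec j$, the pairs $(i,a)$ and $(j,b)$ are incomparable exactly when $(r_j+\gamma b)-(r_i+\gamma a)\ge L^\Delta_{ij}$. An antichain therefore supplies dates satisfying Lemma 1(b).

Conversely, let $H$ be anchored. A chain $i_1\prec\dots\prec i_l=j$ has length $r_j+\gamma(c_{i_1i_2}+\dots+c_{i_{l-1}i_l})$. Hence the earliest date of $j\in H$ is $r_j+\gamma a_j$ for an integer $a_j\in[0,n-1]$. By Lemma 1, the pairs $(j,a_j)$ belong to $\Omega$ and form an antichain. □

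### 3.2 Antichain-based formulation (Ant)

The following system lifts Stanley's chain polytope [12] of $(\Omega,\lhd)$:
$$\text{(Ant):}\qquad
\begin{aligned}
&0\le y_\omega\le z_\omega\le1&&\omega\in\Omega,\\
&z_\omega-z_{\omega'}\ge y_\omega&&\omega\text{ covers }\omega',\\
&h_j=\textstyle\sum_{a:(j,a)\in\Omega}y_{(j,a)}&&j\in J.
\end{aligned}$$

**Theorem 2.** *Every aligned instance has a polyhedral characterization with $O(n^3)$ inequalities, which can be constructed in polynomial time.*

*Proof.* If no $D_{ijk}$ is positive, the dates $r_j$ satisfy $r_j-r_i\ge L^\Delta_{ij}$. Then $\mathcal Q$ is defined by $0\le h\le1$ and by $h_j=0$ whenever $r_j>d_j$.

Otherwise consider (Ant). There are at most $n^2$ pairs. The pairs of one job form a chain, so each pair is covered by at most $n$ others. This bounds the size of the system.

Given an antichain, let $y$ be its incidence vector and $z$ that of its upward closure. This satisfies (Ant), so the projection contains $\mathcal Q$.

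Conversely, take a solution of (Ant). If $\omega'\lhd\omega$, summing along cover relations gives $z_{\omega'}\le z_\omega-y_\omega$. Hence for each $\theta\in(0,1]$ the set $\{\omega:z_\omega-y_\omega<\theta\le z_\omega\}$ is an antichain. For uniformly random $\theta$ it contains $\omega$ with probability $y_\omega$, so job $j$ occurs in it with probability $h_j$. By Proposition 2, $h\in\mathcal Q$. □

This proves the first part of Theorem 1. It contains both cases of [4]: boxes give $D_{ijk}\le0$, and a disruption of length $\gamma$ on a critical graph gives $D_{ijk}\in\{0,\gamma\}$.

### 3.3 Description of the aligned models

**Theorem 3.** *A model is aligned if and only if $F$ is linear, or there are $\gamma>0$, a vector $q\in(\gamma\mathbb Z)^T$, a total order on $T$ and a set $R\subseteq T$ such that, for all $\nu\neq0$,*
$$F(\nu)=q\cdot\nu+\begin{cases}\gamma&\text{if the first type occurring in }\nu\text{ belongs to }R,\\0&\text{otherwise.}\end{cases}\tag{3}$$

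*Proof.* The first type of $\mu+\nu$ is the first type of $\mu$ or of $\nu$. So under (3) every defect is $0$ or $\gamma$, and the model is aligned. A linear $F$ has no nonzero defect.

Conversely, take an aligned model. If all defects vanish, $F$ is linear. Otherwise rescale so that the nonzero defect is 1. Then $F$ is integer-valued and
$$F(\mu)+F(\nu)-1\le F(\mu+\nu)\le F(\mu)+F(\nu).\tag{4}$$
By subadditivity, $F(k\nu)/k$ converges as $k\to\infty$. By (4), the limit is additive in $\nu$ and lies in $[F(\nu)-1,F(\nu)]$. Write it as $q\cdot\nu$, and put $e(\nu)=F(\nu)-q\cdot\nu\in[0,1]$.

*Claim 1. The vector $q$ is integral.*

Let $f(k)$ be the value of $F$ on $k$ jobs of type $\tau$. Take a worst-case realization for $k+1$ such jobs and discard the shortest job. This shows that
$$f(k+1)-f(k)\le \frac{f(k+1)}{k+1}.$$
The left side is an integer and the right side tends to $q_\tau$. So the increments of $f$ are eventually at most $\lfloor q_\tau\rfloor$. Hence $q_\tau=\lim f(k)/k\le\lfloor q_\tau\rfloor$. ⋄

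Thus $e$ takes values in $\{0,1\}$. By (4), a sum of vectors with $e=1$ again has $e=1$.

*Claim 2. If $e(\nu)=1$, there is $\tau\in\operatorname{supp}\nu$ such that $e(\mu)=1$ whenever $\tau\in\operatorname{supp}\mu\subseteq\operatorname{supp}\nu$.*

For $k\ge1$, take a job set $S$ with vector $k\nu$ and a worst-case realization $\delta$ for $S$. Put $\epsilon_j=p_j+\delta_j-q_j$, where $q_j$ is the entry of $q$ for the type of $j$. Then
$$\sum_{j\in S}\epsilon_j=e(k\nu)=1,\qquad \sum_{j\in S'}\epsilon_j\le e(\nu(S'))\le1\quad\text{for all }S'\subseteq S.$$
Taking $S'=S\setminus\{j\}$ shows that every $\epsilon_j$ is nonnegative. Choose $j$ with $\epsilon_j>0$, and let $\tau_k$ be its type.

Every $\mu\le k\nu$ in which $\tau_k$ occurs is the vector of a subset containing $j$. For such $\mu$ we get $e(\mu)\ge\epsilon_j>0$, so $e(\mu)=1$. Any type equal to $\tau_k$ for infinitely many $k$ has the required property. ⋄

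Now let $\varnothing\ne U\subseteq T$. We show that, for some $\tau\in U$, the function $e$ is constant on $\{\mu:\tau\in\operatorname{supp}\mu\subseteq U\}$. If $e$ vanishes on one of these sets, we are done. Otherwise pick a vector with $e=1$ in each of them. Their sum has support $U$ and $e=1$, and Claim 2 applies.

Starting from $U=T$, repeatedly remove such a type, and put it in $R$ if the constant is 1. The order of removal gives (3). □

Every function (3) for which $g(\nu)=F(\nu)-p\cdot\nu$ is nondecreasing comes from a model. For a job $i$ with type in $R$, let $N(i)$ be the set of jobs whose type is outside $R$ and precedes that of $i$. Writing $\chi$ for incidence vectors, let $\Delta$ be the convex hull of $q-p$ and of the vectors
$$q-p+\gamma\bigl(\chi^{\{i\}}-\chi^{N(i)}\bigr).$$
Monotonicity of $g$ gives $q\ge p$, and $q_j\ge p_j+\gamma$ for $j\in N(i)$, so these vectors are nonnegative. The vector of $i$ has a larger sum than $q-p$ over $S$ exactly when $i\in S$ and $S\cap N(i)=\varnothing$, and the difference is then $\gamma$. This yields (3).

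### 3.4 Examples

*One type.* The tractable functions are $F(k)=qk$, and $F(k)=qk+\gamma$ for $k\ge1$ with $q\in\gamma\mathbb Z$. So a box of side $b$ plus a disruption of length $\gamma$ is tractable exactly when $\gamma$ divides $p+b$. Budgets $\Gamma\ge2$ and Euclidean balls, where $g(k)=\sqrt k$, are always hard.

*Two types.* Let $p=0$ and $T=\{\sigma,\tau\}$. Suppose that either all jobs of type $\sigma$ may be one unit late, or a single job of any type may be. Then $F(\nu)=\max(\nu_\sigma,1)$ for $\nu\ne0$. This is (3) with $q=(1,0)$, $\sigma$ first and $R=\{\tau\}$. This union of two uncertainty sets is therefore tractable on every precedence graph.

## 4 Hardness for non-aligned models

We use two known results. Maximum stable set is APX-hard on graphs of maximum degree 3 [1]. There is a family of bounded-degree graphs on $N$ vertices whose stable set polytopes need $2^{\Omega(N/\log N)}$ inequalities in every extended formulation [10, Theorem 1 and the remark following it].

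### 4.1 Construction

Fix a non-aligned model. It has a defect $\gamma=D(\mu,\nu)>0$ and a value of $F$ outside $\gamma\mathbb Z$. Let $c$ be the distance from that value to $\gamma\mathbb Z$, so that
$$0<c\le\gamma/2 .$$
The number $c$ is an integer combination of values of $F$. Hence there is a number $Z$ such that both $Z$ and $Z+c$ are nonempty sums of values of $F$ at nonzero vectors. Put $A=F(\mu)+F(\nu)$ and $Y=A+Z$.

A *segment* is a nonempty path of jobs, and its first job is its *head*. A *block* is a concatenation of segments. Its *size* is the sum of the values of $F$ on those segments.

Let $K=(V,E)$ be a graph with a proper colouring $\kappa:V\to\{1,\dots,k\}$. Build a precedence graph as follows.

- For each $v\in V$, create an $s$–$t$ path made of three blocks $B_v^-,B_v,B_v^+$ and a final job $f_v$ of a fixed type $\tau$. Block $B_v$ has two segments, with vectors $\mu$ and $\nu$. Blocks $B_v^-$ and $B_v^+$ have sizes $\kappa(v)Y$ and $(k+1-\kappa(v))Y$.
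- For each edge $uv$ with $\kappa(u)<\kappa(v)$, create a block $B_{uv}$ that follows the last job of $B_u$ and precedes the first job of $B_v$. Its size is
$$(\kappa(v)-\kappa(u)-1)Y+(Z+c)=(\kappa(v)-\kappa(u))Y-A+c .$$

Let $j_v$ be the head of the second segment of $B_v$. Let $W$ consist of all other heads and all jobs $f_v$. Put $M_0=(k+1)Y+A+p_\tau$, and choose a rational deadline $M\in[M_0,M_0+c)$. For fixed $k$, the deadline is fixed and $n=O(|V|+|E|)$.

**Lemma 3.** *For $S\subseteq V$, the set $H=W\cup\{j_v:v\in S\}$ is anchored if and only if $S$ is stable in $K$.*

*Proof.* Every $s$–$t$ path $P$ has the form
$$B^-_{v_1},\ B_{v_1},\ B_{v_1v_2},\ B_{v_2},\ \dots,\ B_{v_l},\ B^+_{v_l},\ f_{v_l},$$
where $v_1,\dots,v_l$ is a path of $K$ with increasing colours. Each block contributes its size to $\ell(P,H)$, except that $B_v$ contributes $A-\gamma$ when $v\notin S$. If $b$ of the vertices $v_i$ lie outside $S$, the sum telescopes to
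$$\ell(P,H)=M_0+(l-1)c-b\gamma.\tag{5}$$
If $S$ is stable, then $b\ge(l-1)/2$, so (5) is at most $M_0$. If $S$ contains an edge, that edge gives a path with $l=2$ and $b=0$, for which (5) exceeds $M$. Lemma 2 concludes. □

### 4.2 Proof of the second part of Theorem 1

Graphs of bounded degree can be coloured greedily with a fixed number of colours, so for them $n=O(|V|)$.

*Formulations.* Consider the face of $\mathcal Q$ on which $h_j=1$ for all $j\in W$. By Lemma 3, its projection on the coordinates $j_v$ is the stable set polytope of $K$. A polyhedral characterization thus gives an extended formulation of that polytope with no more inequalities. The graphs of [10] give the lower bound.

*Approximation.* Let $K$ have maximum degree 3 and stability number $\alpha$, and take $k=4$. Give weight 1 to the jobs of $W$ and to the jobs $j_v$, and weight 0 to all others.

Let $H$ be anchored and let $S=\{v:j_v\in H\}$. For each job of $W\setminus H$, delete one vertex from $S$, if present: delete $v$ if the job lies on the path created for $v$, and $u$ if it lies in $B_{uv}$.

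Suppose an edge $uv$ remains. Then $H$ contains $j_u$, $j_v$ and all jobs of $W$ on the corresponding path with $l=2$. This is impossible by (5). We have therefore found a stable set of size at least
$$|S|-|W\setminus H|=w(H)-|W|.$$

Together with Lemma 3, this shows that the optimum is $|W|+\alpha$, and that the additive error of a solution does not increase when it is converted to a stable set. Since $\alpha\ge|V|/4$, we have $|W|=O(\alpha)$. This is an L-reduction. □

## 5 Strength of (Dom) for bounded models

Call a model *bounded* if $g$ is not identically zero and takes finitely many values, all rational. This covers budgeted, partition-budgeted and mixed-budgeted uncertainty with fixed budgets and rational data. Three parameters matter:

- $\Lambda$, the largest value of $g$;
- $\lambda$, the smallest positive value of $g$;
- $\pi$, the largest number such that all $p_\tau$ lie in $\pi\mathbb Z$, with $\pi=\infty$ if $p=0$.

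A bounded model is aligned if and only if $\lambda=\Lambda$ and all $p_\tau$ lie in $\Lambda\mathbb Z$. To see this, take $\rho$ with $g(\rho)=\Lambda$. Then $D(\rho,\rho)=\Lambda$, and adding a job of type $\tau$ to $\rho$ increases $F$ by $p_\tau$. So alignment forces the values of $p$ and $g$ into $\Lambda\mathbb Z$. The converse holds because monotonicity of $g$ bounds every defect by $\Lambda$.

The linear relaxation of (Dom) maximizes $w\cdot h$ subject to $h\in[0,1]^J$, $z\ge0$, $z_t\le M$ and
$$z_j-z_i\ge L^0_{ij}+(L^\Delta_{ij}-L^0_{ij})h_j\qquad\text{for all }i\prec j\text{ in }J\cup\{s,t\},\tag{6}$$
where $h_t=0$. Its projection on $h$ contains $\mathcal Q$ [4, Proposition 2]. We include the valid inequalities of [4, Section 3.3], which amount to $h_j=0$ whenever $r_j>d_j$. The *gap* is the ratio of the linear bound to the optimum.

**Theorem 4.** *For a bounded model, exactly one of the following holds.*

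1. *The model is aligned. After rounding $M$ down to a multiple of $\Lambda$, (Dom) is a polyhedral characterization.*
2. *The model is not aligned and $\Lambda\le\pi$. The problem is APX-hard, the gap is at most $4\Lambda/\lambda$, and a solution within this factor can be found in polynomial time.*
3. *$\Lambda>\pi$. For every $\varepsilon>0$, approximation within $n^{1/2-\varepsilon}$ is NP-hard, and the worst-case gap is $\Omega(\sqrt n)$.*

Aligned models have $\Lambda\le\pi$, so the three cases are disjoint. APX-hardness in the second case follows from Theorem 1. The rest is proved in Sections 5.1 and 5.2.

### 5.1 Small deviations: $\Lambda\le\pi$

Put $m=\pi/\lfloor\pi/\Lambda\rfloor$, or $m=\Lambda$ if $p=0$. Then $\Lambda\le m<2\Lambda$, and all nominal times lie in $m\mathbb Z$.

Put $e_{ij}=L^\Delta_{ij}-L^0_{ij}$. An $i$–$j$ path that is not nominally longest falls short by at least $m\ge\Lambda$. So the maximum in (1) is attained on a nominally longest path, and
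$$e_{ij}\in\{0\}\cup[\lambda,\Lambda].$$

Let $(z,h)$ be feasible for the relaxation. For $\theta\in[0,m)$, let $H_\theta$ be the set of jobs $j$ for which the interval $(z_j-\lambda h_j,z_j]$ contains a point $\xi_j$ of $\theta+m\mathbb Z$. For uniformly random $\theta$,
$$\Pr(j\in H_\theta)=\lambda h_j/m .\tag{7}$$

For $i\prec j$ in $H_\theta$, inequality (6) gives
$$\xi_j-\xi_i-L^0_{ij}>(e_{ij}-\lambda)h_j .$$
The left side is a multiple of $m$. If $e_{ij}>0$, it is positive and hence at least $m$. If $e_{ij}=0$, it exceeds $-m$ and hence is nonnegative. In both cases $\xi_j-\xi_i\ge L^\Delta_{ij}$.

Applying (6) to $(j,t)$ gives $\xi_j\le d_j$. Applying it to $(s,j)$ gives
$$\xi_j>L^0_{sj}+(e_{sj}-\lambda)h_j\ge r_j-m .$$

Shift all $\xi_j$ by the same amount in $[0,m)$, so as to obtain dates $x_j\in M+m\mathbb Z$. The numbers $d_j$ lie on this grid too, so
$$r_j-m<x_j\le d_j\qquad\text{for all }j\in H_\theta.$$

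By Lemma 1, the jobs of $H_\theta$ with $x_j\ge r_j$ form an anchored set. Each remaining job has $h_j>0$, and thus $x_j<r_j\le d_j$. For these jobs $x_j+m\in[r_j,d_j]$, so they form a second anchored set.

By (7), for some $\theta$ one of the two sets has weight at least $\frac{\lambda}{2m}\,w\cdot h\ge\frac{\lambda}{4\Lambda}\,w\cdot h$. The sets change at only $O(n)$ values of $\theta$, so all possibilities can be tried. This proves the second case.

In the aligned case, $m=\lambda=\Lambda$ and all values $L^0_{ij}$ and $L^\Delta_{ij}$ lie in $m\mathbb Z$. By Lemma 1(c), rounding $M$ down does not change the anchored sets. After rounding, $x_j$ and $r_j$ are multiples of $m$, so $x_j>r_j-m$ implies $x_j\ge r_j$. Thus $H_\theta$ itself is anchored, and (7) gives $h\in\mathcal Q$. This proves the first case. □

### 5.2 Large deviations: $\Lambda>\pi$

Let $c$ be the largest multiple of $\pi$ strictly below $\Lambda$. Then $c<\Lambda\le2c$. Since the $p_\tau$ generate $\pi\mathbb Z$, there are $\mu,\nu\in\mathbb N^T$ with $p\cdot\mu-p\cdot\nu=c$. Add to both a vector on which $g=\Lambda$. Now $g(\mu)=g(\nu)=\Lambda$, and some type $\tau$ occurs in both. Put $Z=p\cdot\mu$.

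Let $K$ be a graph on $\{1,\dots,N\}$.

- For each vertex $v$, create an $s$–$t$ path of $N+1$ segments with vector $\mu$. Their heads $(v,0),\dots,(v,N)$ have type $\tau$. Put $j_v=(v,v)$.
- For each edge $uv$ with $u<v$, add a *shortcut*. This is a segment with vector $\nu$, whose head is $(u,v-1)$ and whose other jobs are new, followed by an arc to $j_v$.

Give weight 1 to the jobs $j_v$ and weight 0 to the others. Set $M=(N+1)Z+\Lambda$. There are $n=\Theta(N^2)$ jobs.

Job $j_v$ has $r_{j_v}=d_{j_v}=vZ+\Lambda$, so its date is forced if it is anchored. If $j_u\prec j_v$, then
$$L^\Delta_{j_uj_v}=(v-u)Z+\Lambda-kc,$$
where $k\ge1$ is the least number of shortcuts on a $j_u$–$j_v$ path. The two forced dates violate Lemma 1(b) exactly when $kc<\Lambda$, that is, when $k=1$. This happens exactly when $uv$ is an edge.

The anchored subsets of $\{j_1,\dots,j_N\}$ are therefore the stable sets of $K$. Maximum stable set is NP-hard to approximate within $N^{1-\varepsilon}$ for every $\varepsilon>0$ [13]. This gives the hardness claim.

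For the gap, take $K$ complete, so that the optimum is 1. Put $h=1/2$ on the jobs $j_v$ and $h=0$ elsewhere. A feasible $z$ exists if the right sides of (6) sum to at most $M$ along every chain from $s$ to $t$. This is clear for chains containing no $j_v$. A path through $l\ge1$ of these jobs uses at least $l-1$ shortcuts. For a chain containing $l$ of them, the sum is thus at most
$$(N+1)Z-(l-1)c+l\Lambda/2\le M.$$
Hence the linear bound is at least $N/2$. □

### 5.3 Identical jobs

For jobs with common nominal time $p$, common deviation $\hat\delta>0$ and budget $\Gamma$, Theorem 4 reads as follows.

| Parameters | Complexity | (Dom) |
|---|---|---|
| $\Gamma=1$ and $p\in\hat\delta\mathbb Z$ | polynomial | exact after rounding $M$ |
| other cases with $p=0$ or $p\ge\Gamma\hat\delta$ | APX-hard, approximable within $4\Gamma$ | gap at most $4\Gamma$ |
| $0<p<\Gamma\hat\delta$ | NP-hard within $n^{1/2-\varepsilon}$ | gap $\Omega(\sqrt n)$ |

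For one disruption of length 2, the three rows occur at $p=4$, $p=3$ and $p=1$.

The first case of Theorem 4 does not extend to unbounded models. Take $p=0$, $g(k)=k+1$ for $k\ge1$, the path $(s,1,2,3,t)$ and $M=3$. This model is aligned. Jobs 2 and 3 cannot both be anchored, yet $h=(0,1,\frac12)$ is feasible for the relaxation of (Dom). Formulation (Ant) excludes this point.

## 6 Conclusion

The two polyhedral characterizations of [4] have a common cause: conflicts between dated jobs are transitive. The same holds for every aligned model, while every other model can encode stable sets in arbitrary graphs. For bounded models, comparing the largest total deviation with the greatest common divisor of the nominal times decides whether a constant-factor approximation exists, unless P = NP.

Two questions remain open here. One is the approximability of unbounded non-aligned models, such as Euclidean balls, beyond APX-hardness. The other is whether (Ant), applied to a nearby aligned instance, gives useful bounds in practice.
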